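# Transmit Softly Rather Than Rarely: Legitimate Reconstruction Advantage for Markov Sources Against a Weaker Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legitimate reconstruction advantage (LRA) is the event that the intended receiver holds the current state of a source while an eavesdropper does not. Existing designs limit the eavesdropper by withholding updates at random. This paper asks whether the transmitter should lower its power instead. We consider finite-state ergodic Markov sources, zero-order-hold receivers, independent Rayleigh-fading links, and stationary power policies that use neither feedback nor source values. There is no average-energy constraint. When the legitimate link has at least the mean gain of the eavesdropping link, every nonconstant i.i.d. power policy, including random withholding, has a strictly smaller LRA probability than the constant power with the same legitimate update rate. That constant power also gives at least the same persistence for two-state and uniform-transition sources, and loses at most an explicit factor in general. When the legitimate link is strictly stronger and the source slows down, constant power is asymptotically optimal for LRA probability among all such stationary policies, and we determine the exact leading term of the gap to the ceiling. The key step is that, under random withholding, LRA probability strictly decreases with the eavesdropper's link reliability for every ergodic Markov source. Counterexamples show that the dominance result needs both the Markov property and the ordering of the gains.

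## I. Introduction

A wireless status update can refresh the estimate of anyone who decodes it. A transmitter that wants its monitor to track a process, and an eavesdropper to lose track of it, must therefore hold back. It can send fewer packets, or it can make each packet harder to decode.

Work on secure monitoring has mostly taken the first route. Tsiamis *et al.* withhold measurements at random so that the eavesdropper's estimation error diverges [3], and Leong *et al.* schedule transmissions for a related objective [4]. Chen *et al.* tune a transmission probability for age-based secrecy metrics [5]. Power control is classical for the secrecy capacity of fading channels [6], and has recently been used to desynchronize an eavesdropper [7]. None of these criteria measures whether one receiver is right at the moment when the other is wrong.

Li and Pappas introduced that joint event for binary sources [2] and developed it as legitimate reconstruction advantage (LRA) for general Markov sources [1]. For randomized stationary (RS) transmission over fixed links, they computed its probability and persistence, optimized the transmission probability, and mapped the eavesdropper locations at which a target cannot be met. They found that staying silent in many slots can be optimal, and that a better legitimate link can reduce LRA. The second finding shows that the effect of power cannot be read off from the two marginal accuracies. Even the benefit of weakening the eavesdropper needs proof, because an extra packet overwrites a stale value that might have become correct again.

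This paper addresses two questions: *(i) does a weaker eavesdropping link always increase LRA probability*, and *(ii) should the transmitter hold back through silence or through power?* We assume finite-state ergodic Markov sources, zero-order-hold (ZOH) receivers, and policies that use neither feedback nor source values. The contributions are as follows.

(1) We express LRA probability through the return times of the source. We then prove that, under RS transmission, it strictly decreases with the eavesdropper's success probability. Hence the geofence of [1] can be enforced without knowing the eavesdropper's location. Monotonicity fails for some hidden Markov sources.

(2) Under Rayleigh fading with a legitimate-to-eavesdropper gain ratio $k\ge1$, we prove that constant power maximizes LRA probability among i.i.d. power policies with a given legitimate update rate. For persistence, we prove the same for two-state and uniform-transition sources, and an explicit approximation factor for all other sources. For $k<1$, silence can outperform every constant power by an unbounded factor.

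(3) For $k>1$ and a source slowed by a factor $\epsilon\to0$, we optimize LRA probability over all stationary policies, including periodic and bursty ones. The smallest gap to the ceiling is $(C+o(1))\epsilon^{(k-1)/(k+1)}$ with $C$ explicit, and constant power attains it. On–off policies with a fixed on-power stay bounded away from the ceiling.

## II. System Model

We use the three-node model of [1], with transmitter Alice, legitimate receiver Bob and passive eavesdropper Eve, and let Alice choose her power.

### A. Remote Monitoring With Power Control

*1) Source process:* Unless stated otherwise, $\{X_t\}_{t\in\mathbb Z}$ is a stationary, irreducible and aperiodic Markov chain on $N\ge2$ states, with transition matrix $\mathbf Q$ and stationary distribution $\mathbf v$. A *uniform-transition* source has all diagonal entries equal to $\rho$ and all other entries equal to $\eta$.

*2) Wiretap channel:* In slot $t$, Alice sends $X_t$ with power $P_t\in[0,P_{\max}]$. Rayleigh fading is independent across links and slots, and independent of the source. Receiver $r\in\{\mathrm b,\mathrm e\}$, with mean gain $\Omega_r$, decodes with probability $\exp(-\gamma_{\rm th}/(\Omega_rP_t))$. We describe the power by Bob's success probability $h_t\in[0,h_{\max}]$, called the *level*, where $0<h_{\max}<1$. Eve's success probability is then
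$$h_t^k,\qquad k\triangleq\Omega_{\rm b}/\Omega_{\rm e}.$$

*3) Reconstruction:* Receiver $r$ holds its last decoded sample $\hat X_t^r=X_{t-\Theta_t^r}$, where $\Theta_t^r$ is its age. We write $\Theta^r=\Theta_0^r$. As in [1], this rule is prescribed and is not claimed to be optimal for Eve.

*4) Policies:* An *open-loop policy* is a stationary process $\{h_t\}$, independent of the source and the fading, under which both ages are finite almost surely. Periodic schedules with a uniform phase are included. A policy is

- *memoryless* if the $h_t$ are i.i.d.;
- *on–off with level $h$* if $h_t\in\{0,h\}$;
- *constant-power* if $h_t$ is a fixed number.

The RS policies of [1] are the memoryless on–off policies. They transmit with probability $p_{\rm a}\in(0,1]$ over links with success probabilities $p_{\rm h}^{\rm b}=h$ and $p_{\rm h}^{\rm e}=h^k$.

### B. Performance Metrics

The LRA probability is
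$$\bar J\triangleq\Pr[\hat X_0^{\rm b}=X_0\ne\hat X_0^{\rm e}]=\sum_xv_xJ_x,$$
where $J_x$ is the probability of the same event given $X_0=x$. The persistence $\bar D$ is the expected number of consecutive LRA slots ending at slot $0$.

Under a memoryless policy, the reception outcomes are i.i.d. Let $\lambda_{11},\lambda_{10},\lambda_{01},\lambda_{00}$ be the probabilities that both receivers, only Bob, only Eve, or neither decode in a slot. Define
$$b=\lambda_{11}+\lambda_{10},\qquad e=\lambda_{11}+\lambda_{01},\qquad u=1-\lambda_{00},\qquad\delta=\lambda_{11}-be.$$
Thus $b,e\in(0,1)$ are the update rates of Bob and Eve, and $\delta$ is the covariance of their reception indicators.

## III. General Performance Characterization

This section treats i.i.d. reception outcomes and does not use the fading model.

### A. Renewal Representation

Let $\tau_x$ be the return time of the source to state $x$. For $p\in(0,1)$, define
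$$\phi_x(p)=1-\mathbb E[(1-p)^{\tau_x}],\qquad a_x(p)=\frac p{\phi_x(p)},\qquad r_x(p)=\frac{a_x(p)-p}{1-p}.$$
The function $\phi_x$ is increasing and concave, and vanishes at $0$. Hence $a_x$ is nondecreasing, with $a_x(0^+)=1/\mathbb E[\tau_x]=v_x$.

**Lemma 1 (Probability).** *For every state $x$,*
$$J_x=a_x(b)-\frac{\lambda_{11}+\lambda_{10}r_x(e)+\lambda_{01}r_x(b)}{\phi_x(u)}.\tag{1}$$
*If $\delta=0$, then also*
$$J_x\ge\frac bu\,a_x(b)\bigl(1-a_x(e)\bigr).\tag{2}$$

*Proof:* See Appendix A. ∎

**Lemma 2 (Persistence).** *Let*
$$D_0\triangleq\sum_x\frac{v_xJ_x}{1-(1-e)Q_{xx}}.$$
*Then $D_0\le\bar D\le D_0/(1-\sqrt{\lambda_{10}})$. For two-state sources, $\bar D=D_0$. For uniform-transition sources,*
$$\bar D=\frac{\bar J}{1-\rho(1-e)-(N-2)\eta\lambda_{10}}.\tag{3}$$

*Proof:* See Appendix B. The two special cases appear in [1] for RS policies. ∎

*Remark 1 (Rare transmissions):* Let $p_{\rm a}\to0$ with the links fixed, so that $\mu_{\rm sep}=(\lambda_{10}+\lambda_{01})/u$ is constant. Since $a_x$ and $r_x$ tend to $v_x$, Lemmas 1 and 2 give
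$$\bar J\to\mu_{\rm sep}\sum_xv_x^2(1-v_x),\qquad\bar D\to\mu_{\rm sep}\sum_x\frac{v_x^2(1-v_x)}{1-Q_{xx}}.$$
This establishes, for all ergodic Markov sources, the factorization that [1] proves for two families and observes numerically for others.

### B. Monotonicity

A silent slot is lost to both receivers at once, so silence correlates their receptions. Marginal metrics cannot detect this correlation, but it always reduces LRA probability.

**Lemma 3 (Cost of Correlation).** *Consider any stationary finite-state source, Markov or not, and a reception law with $\delta\ge0$. Let $J_x^{\rm ind}$ be the value under independent receptions with the same $b$ and $e$. Then*
$$0\le J_x^{\rm ind}-J_x\le\delta/u.$$
*The first inequality is strict if $\delta>0$ and $\Pr[X_{-1}\ne x\mid X_0=x]>0$.*

*Proof:* See Appendix C. ∎

**Theorem 1 (Monotonicity in Eve's Link).** *Fix an ergodic Markov source, an RS transmission probability $p_{\rm a}\in(0,1]$, and $p_{\rm h}^{\rm b}\in(0,1)$. Every $J_x$, and hence $\bar J$, is strictly decreasing in $p_{\rm h}^{\rm e}\in(0,1)$.*

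*Proof:* See Appendix D. ∎

The geofence in [1] optimizes $p_{\rm a}$ separately for each location of Eve, although a passive eavesdropper does not reveal her location. Theorem 1 shows that this knowledge is unnecessary.

**Corollary 1 (Location-Blind Geofencing).** *In the setting of Theorem 1, let $\mathcal H\subset(0,1)$ be the set of values of $p_{\rm h}^{\rm e}$ at the locations open to Eve, with largest element $\bar h$. Then*
$$\sup_{p_{\rm a}}\inf_{p_{\rm h}^{\rm e}\in\mathcal H}\bar J=\inf_{p_{\rm h}^{\rm e}\in\mathcal H}\sup_{p_{\rm a}}\bar J=\sup_{p_{\rm a}}\bar J\big|_{p_{\rm h}^{\rm e}=\bar h}.$$

*Proof:* The same value $\bar h$ minimizes $\bar J$ for every $p_{\rm a}$. ∎

## IV. Transmit-Power Optimization

### A. Memoryless Policies

**Theorem 2 (Dominance of Constant Power).** *Let $k\ge1$ and let the source be any ergodic Markov chain. Consider a memoryless policy with update rate $b=\mathbb E[h_0]$ and metrics $\bar J,\bar D$. Let $\bar J^{\rm c},\bar D^{\rm c}$ be the metrics of the constant level $b$. Then:*

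1. *$\bar J^{\rm c}\ge\bar J$, with equality only if $h_0=b$ almost surely.*
2. *$\bar D^{\rm c}\ge\bar D$ for two-state and uniform-transition sources.*
3. *$\bar D^{\rm c}\ge(1-\sqrt b)\,\bar D$ for every source.*

*Proof:* Jensen's inequality gives $e=\mathbb E[h_0^k]\ge b^k$. Moreover, $\delta=\operatorname{Cov}(h_0,h_0^k)$ is positive unless $h_0$ is constant.

First replace the reception law by the independent law with rates $(b,e)$. By Lemma 3, every $J_x$ increases, strictly if $h_0$ is not constant. Then lower Eve's rate from $e$ to $b^k$. By Theorem 1 with $p_{\rm a}=1$, no $J_x$ decreases. The resulting law is that of the constant level $b$, which proves 1).

These two steps do not increase $e$, so they do not decrease $D_0$. Nor do they decrease $\lambda_{10}=b(1-e)-\delta$. Claims 2) and 3) now follow from Lemma 2 and $\lambda_{10}\le b$. ∎

Bob's reception process has the same law under the two policies, so his accuracy and age are unchanged. Once Alice can lower her power and $k\ge1$, no transmission probability $p_{\rm a}<1$ maximizes $\bar J$.

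### B. General Open-Loop Policies

Policies with memory can space their transmissions evenly or group them into bursts. We next show that, for slow sources, this does not improve even the leading constant of the optimality gap.

Fix $\mathbf Q$ and consider the slowed source $\mathbf Q_\epsilon=(1-\epsilon)\mathbf I+\epsilon\mathbf Q$, which also has stationary distribution $\mathbf v$. Let $\mathbf Z=\sum_{i\ge0}(\mathbf Q^i-\mathbf 1\mathbf v^{\mathsf T})$, and define
$$J_{\max}=1-\sum_xv_x^2,\qquad\alpha=\sum_xv_x(1-v_x)(1-Q_{xx}),\qquad\beta=\sum_xv_xZ_{xx}.$$
The ceiling $J_{\max}$ is the LRA probability when Bob is always right and Eve holds an independent sample. Both $\alpha$ and $\beta$ are positive (see Appendix E for $\beta$).

**Theorem 3 (Slow Sources).** *Fix $k>1$ and let $\epsilon\to0$. The supremum of $\bar J$ over all open-loop policies equals*
$$J_{\max}-\bigl(C+o(1)\bigr)\epsilon^{\frac{k-1}{k+1}},\qquad C=\Bigl(1+\frac1k\Bigr)\alpha^{\frac k{k+1}}(k\beta)^{\frac1{k+1}}.\tag{4}$$
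*The constant level*
$$b^*=\left(\frac{\alpha\epsilon^2}{k\beta}\right)^{1/(k+1)}$$
*attains (4). In contrast, for each fixed $h\in(0,h_{\max}]$ there is $c>0$ such that, for all $\epsilon\le1/2$, every on–off policy with level $h$ has $\bar J\le J_{\max}-c$.*

*Proof:* See Appendix E. ∎

*Remark 2:* The optimal level satisfies $(b^*)^k\ll\epsilon\ll b^*$. Bob receives many updates per source transition, while the source makes many transitions per update of Eve. Silence scales both update rates by the same factor and cannot create this separation.

## V. Necessity of the Assumptions

The condition $k\ge1$ in Theorem 2 is sharp.

**Theorem 4 (Stronger Eavesdropper).** *Let $0<k<1$, $h\in(0,h_{\max}]$ and $\zeta>0$. There is a uniform-transition source for which every constant-power policy has $\bar J\le\zeta$, while some RS policy with level $h$ has $\bar J\ge h(1-h^k)/4-\zeta$.*

*Proof:* See Appendix F. ∎

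The Markov property is also needed. If the monitored quantity is only a function of a Markov state, weakening Eve can reduce LRA probability, even when Bob's link is far better than hers.

**Theorem 5 (Hidden Markov Sources).** *Let $h_{\max}\ge3/4$. There are a function of a finite ergodic Markov chain and a ratio $k>1$ for which the following hold.*

1. *With $p_{\rm a}=1$ and $p_{\rm h}^{\rm b}=1/2$, there are $e_2<e_1<1/2$ such that $\bar J$ is strictly larger at $p_{\rm h}^{\rm e}=e_1$ than at $p_{\rm h}^{\rm e}=e_2$.*
2. *The RS policy with $p_{\rm a}=2/3$ and level $3/4$ has a strictly larger $\bar J$ than the constant level $1/2$.*

*Proof:* See Appendix G. ∎

## VI. Numerical Results

We evaluate the closed forms for the two sources of [1, Fig. 3]. The first has two states and switching probability $0.1$. The second is a uniform-transition source with $N=10$ and $\rho=0.85$. We take the success probabilities $(0.9,0.1)$ used there as the full-power values, which gives $k\approx21.9$. At one third of full power, they become $(0.729,0.001)$.

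| Source | Metric | Best RS policy at full power | Constant power $P_{\max}/3$ |
|---|---|---|---|
| Two-state | $\bar J$ | 0.335 ($p_{\rm a}\approx0.477$) | 0.480 |
| Two-state | $\bar D$ | 2.68 ($p_{\rm a}\approx0.17$) | 4.76 |
| Uniform-transition | $\bar J$ | 0.549 ($p_{\rm a}\approx0.612$) | 0.847 |
| Uniform-transition | $\bar D$ | 4.14 ($p_{\rm a}=1$) | 15.8 |

The optimal values of $p_{\rm a}$ are those reported in [1]. One untuned constant power exceeds all four separately optimized values. It also comes close to the ceilings $J_{\max}=0.5$ and $0.9$.

In these examples, constant power uses less energy than the probability-optimal RS policies. This need not hold in general, since the required power falls only logarithmically as $b\to0$.

## VII. Conclusion

For Markov sources, ZOH receivers and a Rayleigh eavesdropping link no stronger than the legitimate one, lowering the power yields a larger LRA probability than withholding updates at random. It removes the correlation that silence creates and reduces Eve's update rate at least proportionally. With a strictly weaker eavesdropper and a slow source, constant power is also asymptotically optimal among all open-loop policies.

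Two questions remain open. We do not know whether the factor $1-\sqrt b$ in Theorem 2 can be removed. We also have not determined when constant power is exactly optimal among policies with memory for a fixed source.

## Appendix A: Proof of Lemma 1

Fix $x$ and write $q_i=[\mathbf Q^i]_{xx}$. For $0\le i\le j$, stationarity and the Markov property give
$$\Pr[X_{-i}=X_{-j}=x\mid X_0=x]=q_iq_{j-i}.$$
The renewal equation [8, Ch. XIII] states that $\sum_{i\ge0}(1-p)^iq_i=1/\phi_x(p)$. Therefore
$$a_x(p)=\sum_{i\ge0}p(1-p)^iq_i,\qquad r_x(p)=\sum_{l\ge1}p(1-p)^{l-1}q_l\in[0,1].$$
In particular, Bob is right with conditional probability $a_x(b)$.

Conditioning on the last slot in which anyone decoded gives the joint age law, as in [1], [5]. For $i\ge0$ and $l\ge1$,
$$\Pr[\Theta^{\rm b}=\Theta^{\rm e}=i]=\lambda_{00}^i\lambda_{11},\qquad\Pr[\Theta^{\rm b}=i,\ \Theta^{\rm e}=i+l]=\lambda_{00}^i\lambda_{10}\,e(1-e)^{l-1},$$
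and symmetrically when Eve is fresher. The ages are independent of the source. Summing over them shows that the fraction in (1) is the conditional probability that both receivers are right. This proves (1).

The part of $J_x$ with $\Theta^{\rm b}<\Theta^{\rm e}$ equals $\lambda_{10}(1-r_x(e))/\phi_x(u)$. If $\delta=0$, then $\lambda_{10}=b(1-e)$, and this part is $(b/u)a_x(u)(1-a_x(e))$. Since $a_x(u)\ge a_x(b)$, (2) follows.

## Appendix B: Proof of Lemma 2

The process $(X_t,\hat X_t^{\rm b},\hat X_t^{\rm e})$ is a stationary Markov chain. Its LRA states are $(x,x,y)$ with $y\ne x$. Let $\boldsymbol\pi$ be its stationary distribution restricted to these states.

The restricted transition matrix is $\boldsymbol\Delta+\mathbf O$. Here $\boldsymbol\Delta$ is diagonal, with entries $(1-e)Q_{xx}$. The matrix $\mathbf O$ moves $(x,x,y)$ to $(x',x',y)$ with probability $\lambda_{10}Q_{xx'}$, for $x'\notin\{x,y\}$.

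Put $\mathbf R=(\mathbf I-\boldsymbol\Delta)^{-1}$, $\mathbf W=\mathbf{RO}$, $\mathbf f=\mathbf{R1}$ and $\boldsymbol\nu^{\mathsf T}=\boldsymbol\pi^{\mathsf T}(\mathbf I-\boldsymbol\Delta)$. Sum the tail probabilities of the run length, as in [1, Thm. 2], and group paths by their number of source changes:
$$\bar D=\sum_{d\ge0}\boldsymbol\pi^{\mathsf T}(\boldsymbol\Delta+\mathbf O)^d\mathbf 1=\sum_{n\ge0}\boldsymbol\pi^{\mathsf T}\mathbf W^n\mathbf f=\sum_{n\ge0}\langle\mathbf f,\mathbf W^n\mathbf f\rangle_{\boldsymbol\nu}.$$
The inner product is weighted by $\boldsymbol\nu$. All terms are nonnegative, and the term $n=0$ is $D_0$.

We now apply the Schur test. Each row sum of $\mathbf W$ is at most $\lambda_{10}(1-Q_{xx})/(1-(1-e)Q_{xx})\le\lambda_{10}$. Stationarity gives $\boldsymbol\pi^{\mathsf T}(\boldsymbol\Delta+\mathbf O)\le\boldsymbol\pi^{\mathsf T}$, that is, $\boldsymbol\nu^{\mathsf T}\mathbf W\le\boldsymbol\nu^{\mathsf T}$. By Cauchy–Schwarz, $(\mathbf{Wg})^2\le\lambda_{10}\mathbf W(\mathbf g^2)$ entrywise for every vector $\mathbf g$. Hence $\|\mathbf{Wg}\|_{\boldsymbol\nu}^2\le\lambda_{10}\|\mathbf g\|_{\boldsymbol\nu}^2$. The $n$th term is thus at most $\lambda_{10}^{n/2}D_0$, which gives the upper bound.

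For $N=2$, we have $\mathbf O=\mathbf 0$. For a uniform-transition source, every row of $\boldsymbol\Delta+\mathbf O$ sums to $\rho(1-e)+(N-2)\eta\lambda_{10}$, which gives (3).

## Appendix C: Proof of Lemma 3

Condition on the whole source path and put $w_i=\mathbb 1\{X_{-i}=X_0\}$. Averaging over the ages only, define
$$f_i=\mathbb E[w_{i+\Theta^{\rm b}}],\qquad g_i=\mathbb E[w_{i+\Theta^{\rm e}}],\qquad c_i=\mathbb E[w_{i+\Theta^{\rm b}}w_{i+\Theta^{\rm e}}].$$
Conditioning on the reception outcome in slot $0$ gives
$$f_i=bw_i+(1-b)f_{i+1},\qquad g_i=ew_i+(1-e)g_{i+1},$$
$$c_i=\lambda_{11}w_i^2+\lambda_{10}w_ig_{i+1}+\lambda_{01}w_if_{i+1}+\lambda_{00}c_{i+1}.$$
The four coefficients in the last line differ from their independent values by $\delta,-\delta,-\delta,\delta$. Thus $\kappa_i=c_i-f_ig_i$ satisfies
$$\kappa_i=\delta(w_i-f_{i+1})(w_i-g_{i+1})+\lambda_{00}\kappa_{i+1}.$$
Since $\kappa_i$ is bounded and $\lambda_{00}<1$,
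$$\kappa_0=\delta\sum_{i\ge0}\lambda_{00}^i(w_i-f_{i+1})(w_i-g_{i+1}).$$
Each product lies in $[0,1]$, because $w_i\in\{0,1\}$ and $f_{i+1},g_{i+1}\in[0,1]$. Hence $0\le\kappa_0\le\delta/u$. If $w_1=0$, the term $i=0$ alone gives $\kappa_0\ge\delta be$.

Given the path, the LRA probability is $f_0-c_0=f_0(1-g_0)-\kappa_0$, and $f_0(1-g_0)$ is its value under independent receptions. Averaging over paths with $X_0=x$ completes the proof.

## Appendix D: Proof of Theorem 1

Fix $x$ and drop it from the notation. Write $\theta=p_{\rm h}^{\rm b}$, so that $b=p_{\rm a}\theta\le\theta<1$ is fixed, and use $e\in(0,p_{\rm a})$ as the variable. Then
$$\lambda_{11}=\theta e,\qquad\lambda_{10}=b-\theta e,\qquad\lambda_{01}=(1-\theta)e,\qquad u=b+(1-\theta)e.$$
Let $M(e)$ be the numerator of the fraction in (1). We must show that $M/\phi(u)$ has a positive derivative, that is,
$$M'\phi(u)-(1-\theta)M\phi'(u)>0.\tag{5}$$

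*1) The numerator:* Let $S(e)=\mathbb E\sum_{i=0}^{\tau-2}(1-e)^i$. This function is nonincreasing, and it is positive because $\Pr[\tau\ge2]>0$. We have
$$\frac1{a(e)}=1+(1-e)S=S+\mathbb E[(1-e)^{\tau-1}].\tag{6}$$
Put $s=1-r(e)=(1-a(e))/(1-e)$. By (6),
$$s=a(e)S=\frac1{1/S+1-e}\in(0,1].$$
Since $1/S$ is nondecreasing, $s'\le s^2\le s$.

Define $K=(\theta-b)s+(1-\theta)r(b)\ge0$. From $M=b-(b-\theta e)s+(1-\theta)e\,r(b)$ and $a(e)=1-(1-e)s$, we obtain
$$M=b\,a(e)+eK,\qquad M'=\theta s-(b-\theta e)s'+(1-\theta)r(b)\ge K+\theta es>K.$$
The left side of (5) therefore strictly exceeds
$$K\bigl[\phi(u)-(u-b)\phi'(u)\bigr]-(1-\theta)\,b\,a(e)\phi'(u).$$
By concavity, the bracket is at least $\phi(b)$. It remains to prove
$$K\phi(b)\ge(1-\theta)\,b\,a(e)\phi'(u).\tag{7}$$

*2) The left side of (7):* Put $\omega=(1-\theta)/(1-b)\in(0,1]$ and $m=\mathbb E[(1-b)^{\tau-1}]\le1$. Then $\theta-b=(1-b)(1-\omega)$. Also $r(b)\phi(b)=bm$ and $\phi(b)\ge b\ge bm$. Hence
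$$K\phi(b)\ge bm\bigl[(\theta-b)s+1-\theta\bigr]=bm(1-b)a(e)\Bigl[(1-\omega)S+\frac\omega{a(e)}\Bigr].$$
By (6) and $1-e\le1-\omega e$, the last bracket equals
$$S+\omega\,\mathbb E[(1-e)^{\tau-1}]=\frac{\mathbb E[1-(1-\omega e)(1-e)^{\tau-1}]}e\ge\frac{\phi(\omega e)}e.$$
Therefore
$$K\phi(b)\ge b\,a(e)\,\frac{(1-b)\,m\,\phi(\omega e)}e.\tag{8}$$

*3) The right side of (7):* We have $1-u=(1-b)(1-\omega e)$. Also $np(1-p)^{n-1}\le1-(1-p)^n$, since exactly one success in $n$ trials implies at least one. Thus
$$
\begin{aligned}
(1-\theta)\phi'(u)&=\frac{1-b}e\,\mathbb E\bigl[\tau\,\omega e\,(1-\omega e)^{\tau-1}(1-b)^{\tau-1}\bigr]\\
&\le\frac{1-b}e\,\mathbb E\bigl[(1-(1-\omega e)^\tau)(1-b)^{\tau-1}\bigr]\\
&\le\frac{(1-b)\,m\,\phi(\omega e)}e.
\end{aligned}
$$
The last step is Chebyshev's association inequality: an increasing and a decreasing function of $\tau$ have nonpositive covariance. Together with (8), this proves (7).

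## Appendix E: Proof of Theorem 3

Write $\xi=\epsilon^{(k-1)/(k+1)}$. Then $\xi\to0$, $\epsilon/\xi\to0$ and $(\epsilon/\xi)^k=\epsilon\xi$. Elementary calculus gives
$$C=\min_{y>0}\{\alpha/y+\beta y^k\},$$
with minimizer $y^*=(\alpha/(k\beta))^{1/(k+1)}$.

*1) Achievability:* For the source $\mathbf Q_\epsilon$,
$$a_x(p)=z\bigl[(z\mathbf I+\mathbf I-\mathbf Q)^{-1}\bigr]_{xx},\qquad z=\frac p{(1-p)\epsilon}.$$
This equals $1-(1-Q_{xx})/z+O(z^{-2})$ as $z\to\infty$, and $v_x+zZ_{xx}+O(z^2)$ as $z\to0$.

The constant level $b=y\epsilon/\xi$ is feasible for small $\epsilon$. It has $e=y^k\epsilon\xi$ and $b/u=1-O(\xi^2)$. Substituting in (2) gives
$$\bar J\ge J_{\max}-\bigl(\alpha/y+\beta y^k+o(1)\bigr)\xi.$$
The choice $y=y^*$ corresponds to $b^*$.

For the converse, take any open-loop policy. Its gap splits as $J_{\max}-\bar J=\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\Pr[\hat X_0^{\rm e}=X_0]-\sum_xv_x^2,\qquad\Gamma_2=\Pr[\hat X_0^{\rm b}\ne X_0,\ \hat X_0^{\rm e}\ne X_0].$$
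Fix $\gamma\in(0,1)$ and let $\epsilon\le1/2$. The positive constants $c_i$ below may depend on $\mathbf Q$, $k$ and $\gamma$, but not on $\epsilon$ or the policy.

*2) Source estimates:* We have $\mathbf Q_\epsilon^i=\mathbb E[\mathbf Q^B]$ with $B\sim\mathrm{Bin}(i,\epsilon)$. By the convergence of $\mathbf Q^j$ and the concentration of $B$, there is $c_0\ge1$ such that, with $n=\lceil c_0/\epsilon\rceil$,
$$[\mathbf Q_\epsilon^i]_{xx'}\ge(1-\gamma)v_{x'}\qquad(i\ge n).\tag{9}$$
For every $j\ge1$ we have $[\mathbf Q^j]_{xx}<1$, since equality would force $v_x=1$. These entries converge to $v_x<1$, so they are bounded away from $1$. The events $B=1$ and $B\ge1$ give, respectively,
$$1-[\mathbf Q_\epsilon^i]_{xx}\ge(1-Q_{xx})\,i\epsilon(1-i\epsilon),\qquad1-[\mathbf Q_\epsilon^i]_{xx}\ge c_1\min\{i\epsilon,1\}.\tag{10}$$

*3) The cost of Eve's receptions:* Let $\mathcal E$ be the event that Eve decodes in slot $0$, and let $G$ be the time until her next reception. By stationarity, $\Pr[\Theta^{\rm e}=j]=\Pr[\mathcal E,\ G>j]$. Hence
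$$\Gamma_1=\mathbb E[\mathbb 1_{\mathcal E}F(G)],\qquad F(L)=\sum_xv_x\sum_{j<L}\bigl([\mathbf Q_\epsilon^j]_{xx}-v_x\bigr).$$
Since $(\mathbf I-\mathbf Q_\epsilon)\mathbf Z=\epsilon(\mathbf I-\mathbf 1\mathbf v^{\mathsf T})$, the inner sum telescopes:
$$\epsilon F(L)=\sum_{x,x'}v_x[\mathbf Q_\epsilon^L]_{xx'}(Z_{xx}-Z_{x'x}).$$
The difference $Z_{xx}-Z_{x'x}$ is $v_x$ times the mean hitting time of $x$ from $x'$ under $\mathbf Q$ [9, Sec. 2.2]. It is therefore at least $v_x$ for $x'\ne x$. Because $\mathbf v^{\mathsf T}\mathbf Z=\mathbf 0$, we also have $\beta=\sum_{x,x'}v_xv_{x'}(Z_{xx}-Z_{x'x})>0$. Now (10) and (9) give
$$\epsilon F(L)\ge c_2\min\{L\epsilon,1\}\quad(L\ge1),\qquad\epsilon F(L)\ge(1-\gamma)\beta\quad(L\ge n).\tag{11}$$
In particular, $\Gamma_1\ge0$, and
$$\Pr[\Theta^{\rm e}<2n]=\mathbb E[\mathbb 1_{\mathcal E}\min\{G,2n\}]\le2n\,\mathbb E[\mathbb 1_{\mathcal E}\min\{G\epsilon,1\}]\le c_3\Gamma_1.\tag{12}$$

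*4) The cost of Bob's age:* Let $V(i,j)=\Pr[X_{-i}\ne X_0,\ X_{-j}\ne X_0]$, so that $\Gamma_2=\mathbb E[V(\Theta^{\rm b},\Theta^{\rm e})]$. Suppose $j\ge2n$.

If $i\le n$, applying (9) between slots $-j$ and $-i$ gives
$$V(i,j)\ge(1-\gamma)\sum_xv_x(1-v_x)\bigl(1-[\mathbf Q_\epsilon^i]_{xx}\bigr).\tag{13}$$
If $i>n$, put $v_{\min}=\min_xv_x$. The probability that $X_{-i}=X_{-j}$ is at least $(1-\epsilon)^n$ when $|i-j|<n$, and at least $(1-\gamma)v_{\min}$ otherwise. Given this event, (9) shows that $X_0$ differs from the common value with probability at least $(1-\gamma)v_{\min}$. Hence
$$V(i,j)\ge c_4\qquad(i>n,\ j\ge2n).\tag{14}$$

Fix $A\ge1$ and put $\ell=\lceil A\xi/\epsilon\rceil$, so that $\epsilon\ell=O(\xi)$. For small $\epsilon$, we have $\ell\le n$ and
$$V(i,j)\ge(1-\gamma)^2\alpha\epsilon\min\{i,\ell\}\qquad(i\ge0,\ j\ge2n).$$
When $i\epsilon\le\gamma$, this follows from (13) and the first bound in (10). When $i\epsilon>\gamma$, the left side is bounded away from zero by (10), (13) and (14), while the right side tends to zero. Taking expectations and using (12),
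$$\Gamma_2\ge(1-\gamma)^2\alpha\epsilon\Bigl(\sum_{i=1}^\ell\Pr[\Theta^{\rm b}\ge i]-c_3\ell\,\Gamma_1\Bigr).\tag{15}$$

*5) Removing bursts:* Call slot $t$ *quiet* if $\sum_{s=t}^{t+n}h_s^k\le\gamma^k$. Put $\tilde h_t=h_t\mathbb 1\{t\text{ is quiet}\}$. This process is stationary and bounded by $\gamma$. Define $y\ge0$ by $\mathbb E[\tilde h_0]=y\epsilon/\xi$.

Condition on the levels. If slot $0$ is quiet, the event $\mathcal E\cap\{G>n\}$ has probability at least $(1-\gamma)h_0^k$. By (11) and Jensen's inequality,
$$\Gamma_1\ge(1-\gamma)^2\frac\beta\epsilon\,\mathbb E[\tilde h_0^k]\ge(1-\gamma)^2\beta y^k\xi.\tag{16}$$

If some slot in $(-n,0]$ is not quiet, Eve decodes in $(-n,n]$ with conditional probability at least $1-\exp(-\gamma^k)$. By (12) and stationarity, such a slot exists with probability at most $c_5\Gamma_1$. For $i\le n$, it follows that
$$\Pr[\Theta^{\rm b}\ge i]\ge\mathbb E\prod_{s=0}^{i-1}(1-\tilde h_{-s})-c_5\Gamma_1\ge\exp\Bigl(-\frac{iy\epsilon}{(1-\gamma)\xi}\Bigr)-c_5\Gamma_1.\tag{17}$$
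The second step uses $\ln(1-h)\ge-h/(1-\gamma)$ for $0\le h\le\gamma$, and Jensen's inequality.

*6) Combining the bounds:* If $\Gamma_1>C\xi$, there is nothing to prove. Otherwise $\epsilon\ell\,\Gamma_1=O(\xi^2)$. Insert (17) into (15), and bound the sum below by an integral, with error $O(\epsilon)=o(\xi)$. Adding (16) gives, uniformly over policies,
$$\frac{\Gamma_1+\Gamma_2}\xi\ge(1-\gamma)^2\Bigl[\beta y^k+\alpha\int_0^A\exp\Bigl(-\frac{yt}{1-\gamma}\Bigr)dt\Bigr]-o(1).$$
The integral is at least $(1-\exp(-\sqrt A))\min\{(1-\gamma)/y,\sqrt A\}$. For $A$ large enough, the bracket is therefore at least $(1-\gamma)^2C$ for every $y\ge0$. Letting $\epsilon\to0$ and then $\gamma\to0$ proves (4).

*7) On–off policies:* For any on–off schedule with level $h$, the last packet decoded by anyone was decoded by both receivers with probability
$$\mu=\frac{h^{k+1}}{h+h^k-h^{k+1}}>0.$$
Taking $\gamma=1/2$ in (12) and (14),
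$$\mu=\Pr[\Theta^{\rm b}=\Theta^{\rm e}]\le\Pr[\Theta^{\rm e}<2n]+\Pr[\Theta^{\rm b}=\Theta^{\rm e}\ge2n]\le c_3\Gamma_1+\Gamma_2/c_4.$$
Hence $\Gamma_1+\Gamma_2$ is bounded away from zero.

## Appendix F: Proof of Theorem 4

Let the source be redrawn uniformly from its $N$ states with probability $\sigma\in(0,1)$ in each slot. Let $R$ be the time since the last redraw, so that $\Pr[R\ge i]=(1-\sigma)^i$. A sample of age at most $R$ is right, and an older sample is right with probability $1/N$. Under any memoryless policy, $\bar J$ is therefore within $2/N$ of $J_\infty=\Pr[\Theta^{\rm b}\le R<\Theta^{\rm e}]$. This probability is
$$J_\infty=\mathbb E\bigl[(1-\sigma)^{\min\{\Theta^{\rm b},\Theta^{\rm e}\}}-(1-\sigma)^{\Theta^{\rm e}}\bigr]=\frac{\sigma\lambda_{10}}{(\sigma+(1-\sigma)u)(\sigma+(1-\sigma)e)}.$$

For constant power, put $d=\sigma+(1-\sigma)e$, so that $\max\{\sigma,e\}\le d\le1$. Then $\lambda_{10}\le b=e^{1/k}\le d^{1/k}$. At every level,
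$$J_\infty\le\sigma d^{1/k-2}\le\max\{\sigma,\sigma^{1/k-1}\}.$$

For the RS policy with $p_{\rm a}=\sigma$ and level $h$, we have $u,e\le\sigma$ and $\lambda_{10}=\sigma h(1-h^k)$. Thus $J_\infty\ge h(1-h^k)/4$. Taking $\sigma$ small and $N$ large proves the theorem.

## Appendix G: Proof of Theorem 5

*1) A periodic source:* Take a word of length $L=12m$ that carries the symbol $0$ at the positions
$$\mathcal A=\{1,\dots,m\},\qquad\mathcal B=\{m+2,m+4,\dots,3m\},$$
and distinct nonzero symbols elsewhere. Repeat it periodically with a uniform phase.

Under independent receptions with rates $b=1/2$ and $e$, the LRA probability is
$$J(e)=\frac1L\sum_{t=1}^Lf_t\bigl(1-g_t(e)\bigr),$$
where $f_t$ and $g_t(e)$ are the accuracies of Bob and Eve at phase $t$. Write $s\sim t$ if positions $s$ and $t$ carry the same symbol, and put $d(s,t)=(t-s)\bmod L$. Then
$$g_t(e)=\frac{\sum_{s\sim t}(1-e)^{d(s,t)}}{\sum_{i=0}^{L-1}(1-e)^i}.$$
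This function is smooth at $e=0$, with
$$g_t'(0)=\sum_{s\sim t}w(s,t),\qquad w(s,t)=\frac{(L-1)/2-d(s,t)}L.$$
We have $|w|\le1/2$, and $w(s,t)+w(t,s)=-1/L$ for $s\ne t$. Hence $\sum_{s,t\in\mathcal C}w(s,t)=O(m)$ for every set $\mathcal C$ of positions.

On $\mathcal A$, we have $f_t=1-O(2^{-t})$. On $\mathcal B$, the recursion $f_t=1/2+f_{t-2}/4$ gives $f_{m+2i}=2/3+O(4^{-i})$. Thus $f_t=\frac23+\frac13\mathbb 1\{t\in\mathcal A\}$ on $\mathcal A\cup\mathcal B$, up to errors of total size $O(1)$. Since $|g_t'(0)|\le m$, and the nonzero symbols contribute $O(m)$ in total,
$$-LJ'(0)=\sum_tf_tg_t'(0)=\frac13\sum_{t\in\mathcal A}\sum_{s\in\mathcal B}w(s,t)+O(m).$$
In the double sum, $d(s,t)\ge9m$, so $w(s,t)\le-1/4$. Therefore $J'(0)\ge m/144-O(1)$. Fix $m$ such that $J'(0)>1$.

*2) Comparing the policies:* The RS policy in claim 2) has $b=1/2$, Eve's rate $e_1=\frac23(3/4)^k$, and $\delta=e_1/4$. By Lemma 3, its LRA probability is at least $J(e_1)-e_1/2$. The constant level $1/2$ gives Eve the rate $e_2=2^{-k}$, which is $o(e_1)$ as $k\to\infty$. For large $k$,
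$$J(e_1)-e_1/2>J(e_2).$$
This gives both claims for the periodic source.

*3) An ergodic hidden chain:* Fix such a $k$, and let the phase pause with a small probability in each slot. The phase chain is then irreducible and aperiodic. As the pause probability tends to zero, the law of the source at any three slots converges to that of the periodic source. Each LRA probability is an average of three-slot probabilities over a fixed age law, so it converges by dominated convergence. Both strict inequalities therefore persist.
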